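# Slater Bandits: the Price of Voting Paradoxes is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the exact identification of a best linear ordering of $K$ arms from noisy duels, without any transitivity assumption. Let $k$ be the unknown number of majority outcomes that this ordering contradicts. We show that the sample complexity is governed by the $K\log K+k$ tightest duels instead of all $K(K-1)/2$ of them. When the gaps are equal and the confidence is high, our upper and lower bounds match up to a constant factor. The main tool is a localization theorem for minimum feedback arc sets. It also gives an exact algorithm that reads $O(K\log^2K+k)$ entries of a tournament, and it extends to Kemeny rankings and to persistent noise.

## 1. Introduction

In a dueling bandit problem, the learner observes its options only through noisy pairwise comparisons (Yue et al., 2012). If the preferences are known to follow a linear order, most pairs need never be compared. With constant gaps, $O(K\log(K/\delta))$ duels sort the arms with confidence $1-\delta$ (Feige et al., 1994).

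The majority preferences of a crowd may contain cycles. Urvoy et al. (2013) therefore introduced *voting bandits*, where a rule from social choice theory defines the target. Their algorithm, SAVAGE, has a bound with one term for each pair of arms, and they attributed this quadratic cost to the weaker assumptions. They analyzed the Copeland and Borda rules and listed *Slater bandits* and *Kemeny bandits* as unexplored.

The case of a single Condorcet winner is now well studied (see Saad et al., 2026). We address the corresponding question for orderings: how much does intransitivity cost when we want an exactly optimal ranking?

### 1.1. A tampered league

Take a league of $K$ players in which the stronger player always wins, and let someone reverse $k$ results. We want a ranking that contradicts as few results as possible (Slater, 1961).

Some reversals are irrelevant. An isolated one between two distant players changes nothing, although finding it takes of order $K^2$ look-ups. Other reversals are decisive. If they are concentrated among about $\sqrt k$ neighbors, the answer can depend on a constant fraction of the results in that group.

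We do not know $k$, nor where the reversals are. We must find the results that matter and establish that the unseen ones do not.

### 1.2. Ranking an inconsistent crowd

Computing a Slater ranking is the minimum feedback arc set problem in tournaments, which is NP-hard (Alon, 2006). In the worst case, a deterministic algorithm for the Slater winners must read every entry (Maiti & Dey, 2024). Three lines of work come closest to our question.

Ailon (2012) and Ailon et al. (2014) find $(1+\varepsilon)$-approximate rankings with $K\,\mathrm{poly}(\log K,1/\varepsilon)$ queries. Taking $\varepsilon<1/k$ gives an exact ranking, but multiplies the cost by a power of $k$. George & Dimitrakakis (2024) study approximate Kemeny rankings in the bandit model.

Parameterized algorithms are exact, but read the whole tournament. Bessy et al. (2011) reduce it to $O(k)$ vertices. Karpinski & Schudy (2010) show that, starting from a constant-factor approximation, a vertex moves by $O(\sqrt k)$ places plus a multiple of its own number of contradicted results. This leaves of order $K\sqrt k$ pairs undecided.

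Braverman & Mossel (2008) find an exact optimum with $O(K\log K)$ queries, provided that the errors are independent and random.

To our knowledge, no subquadratic query bound was known for arbitrary tournaments with $k=K$.

### 1.3. Toward an additive price

We prove that $k$ enters additively. If all gaps equal $\Delta$ and the confidence is high, the sample complexity of Slater bandits is

$$\Theta\Big(\frac{K\log K+k}{\Delta^2}\,\log\frac1\delta\Big).\tag{1}$$

Our algorithm knows neither $k$ nor the gaps, and it is correct on every preference matrix without ties. The cost is quadratic only when a constant fraction of the majority outcomes contradicts every ranking.

## 2. Main Problem Statement

There are $K\ge2$ arms and $N=K(K-1)/2$ pairs. Duels are independent, and $i$ beats $j$ with probability $\mu_{i,j}=1-\mu_{j,i}$. We assume that every *gap* $|\mu_{i,j}-\frac12|$ is positive. With the gaps sorted as $\Delta_{(1)}\le\dots\le\Delta_{(N)}$, put

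$$H_M=\sum_{n\le\min(M,N)}\Delta_{(n)}^{-2}.$$

Note that $H_{cM}\le cH_M$ for positive integers $c$ and $M$.

A *ranking* $\pi$ gives each arm $v$ a position $\pi(v)$, position 1 being the best. For an antisymmetric matrix $\mathbf a$ with entries in $[-1,1]$, its utility is

$$U(\pi)=\tfrac12\sum_{\pi(i)<\pi(j)}a_{i,j}.$$

The maximizers are the *Slater rankings* when $a_{i,j}=\mathrm{sign}(\mu_{i,j}-\frac12)$, and the *Kemeny rankings* when $a_{i,j}=2\mu_{i,j}-1$. An *upset* of a ranking is a pair whose majority winner is ranked below the loser. The *Slater index* $k$ is the smallest possible number of upsets.

**Definition 1.** *An algorithm is $\delta$-PAC for Slater bandits if, on every matrix without ties, it stops almost surely and returns a Slater ranking with probability at least $1-\delta$. Its sample complexity is its expected number of duels.*

We will work around a *reference ranking* $\sigma$, and name the arms $1,\dots,K$ in its order. An *inversion* of $\pi$ is a pair $i<j$ with $\pi(i)>\pi(j)$. We write $\mathrm{Inv}(\pi)$ for the set of inversions and $|\pi|$ for their number. The *loss* of $\pi$ is

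$$L(\pi)=U(\sigma)-U(\pi)=\sum_{(i,j)\in\mathrm{Inv}(\pi)}a_{i,j}.$$

**Definition 2.** *A set $\mathcal C$ of pairs is* sufficient *if it contains every inversion of every optimal ranking.*

**Property 1.** *If $\mathcal C$ is sufficient, setting $a_{i,j}:=1$ for all pairs $i<j$ outside $\mathcal C$ leaves the set of optimal rankings unchanged.*

Indeed, no loss decreases, and the losses of the optimal rankings stay the same.

## 3. The SCOUT Algorithm

Algorithm 1 is called **SCOUT** (*Screening of COntested pairs by Upset Traffic*). Each phase computes a rough ranking, extracts a small sufficient set, and tries to resolve that set within a budget. The subroutine **Screen** is given in Section 3.2.

**Algorithm 1** SCOUT

For $n=1,2,\dots$, using fresh duels:

1. Set $\eta:=2^{-n}$, $\delta_n:=\delta/(100n^2)$, $\ell:=\log(K/\delta_n)$ and $B_n:=\lceil K\log K\rceil\,\ell/\eta^2$.
2. Compute $\sigma$ by QuickSort with uniformly random pivots. Decide each comparison by the majority of $\lceil2\ell/\eta^2\rceil$ duels.
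3. Set $\mathcal C:=\mathbf{Screen}(\sigma,\eta,\delta_n)$.
4. Take the pairs of $\mathcal C$ in turn. Play each one until its number of duels $t$ is a power of two and $|\hat\mu_{i,j}-\frac12|>\sqrt{4\ell/t}$. Abandon the phase if this step would exceed $B_n$ duels.
5. Orient the pairs of $\mathcal C$ as observed, and all other pairs as in $\sigma$. Return the Slater rankings of this tournament.

**Theorem 1.** *With probability at least $1-\delta$, SCOUT returns exactly the set of Slater rankings of $\boldsymbol\mu$. With $M=\lceil K\log K\rceil+k$, its sample complexity is*

$$O\Big(H_M\,\log\frac{K\log H_M}{\delta}\Big).$$

See Appendix A.1 for the proof. The corresponding bound for SAVAGE involves $H_N$, the sum over all pairs. No method that waits for its confidence box to certify the answer can avoid sampling $\Omega(K^2)$ pairs (Appendix B.1).

The next theorem shows that Theorem 1 is essentially optimal, even when a single Slater ranking is requested.

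**Theorem 2.** *Let $\delta\le\frac14$ and $0\le k\le N$. Fix a $\delta$-PAC algorithm and any list of $N$ gaps in $(0,\frac14]$. Some matrix with these gaps and with Slater index at most $k$ requires $\Omega(H_{K+k}\log\frac1\delta)$ duels in expectation. If all gaps equal $\Delta$, some such matrix requires $\Omega\big((K\log K+k)\Delta^{-2}\log\frac1\delta\big)$.*

The proof is in Appendix A.2. Together, the two theorems give (1) for $\Delta\le\frac14$ and $\delta\le\min\{\frac14,\,1/(K+\log\frac1\Delta)\}$.

### 3.1. Localization of optimal rankings

This subsection is deterministic. It applies to any matrix $\mathbf a$ and any reference ranking.

Fix $\beta\in(0,1]$. Let $J$ be the smallest power of two with $J\ge4$ and

$$(1+\beta/2)^{J/2-1}>20000\,J/\beta^2,\tag{2}$$

so that $J=O(\beta^{-1}\log(2/\beta))$. We use the following terms.

- A ranking $\rho$ is *cheap* if $L(\rho)\le\beta|\rho|$.
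- A *jump* of $v$ of length $D$ is the ranking obtained from $\sigma$ by moving $v$ past the $D$ arms that follow it, or past the $D$ arms that precede it.
- A *window of scale $r$* is a real interval $V(v,r)=[v-8Jr,\,v+8Jr]$, where $v$ is an arm and $r<2K$ is a power of two.

Given an integer *reach* $R(u)\ge0$ for every arm, the *traffic* of a window $V$ is

$$\sum_u\mathrm{length}\big(V\cap[u-R(u),\,u+R(u)]\big).$$

A window of scale $r$ is *busy* if its traffic is at least $\beta^3r^2/4000$. The scales of pairwise disjoint busy windows therefore satisfy

$$\sum r^2\le8000\,\beta^{-3}\sum_uR(u).\tag{3}$$

**Definition 3.** *Reaches $R$ and a family $\mathcal W$ of windows form a* cover *if:*

*(C1) every cheap jump of an arm $v$ has length at most $R(v)$;*

*(C2) $\mathcal W$ contains every window, of scale $r$, such that some cheap ranking with at least $\beta^2r^2/256$ inversions moves only arms of that window;*

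*(C3) $\mathcal W$ contains every busy window.*

Let $d(u)$ be the maximum of $R(u)$ and the scales of the windows of $\mathcal W$ that contain $u$. The *contested pairs* are

$$\mathcal C(R,\mathcal W)=\{(i,j):\ 0<j-i\le d(i)+d(j)\}.$$

**Theorem 3.** *For every cover, $\mathcal C(R,\mathcal W)$ is sufficient. Moreover, $\mathcal W$ contains pairwise disjoint windows, of scales $r_1,r_2,\dots$, such that*

$$|\mathcal C(R,\mathcal W)|\le4\sum_uR(u)+196J\sum_ir_i^2.$$

The proof is in Appendix A.3.

Condition (C1) concerns an average over the entries of one arm, and (C2) concerns a constant fraction of the pairs of a window. For fixed $\beta$, both can be checked from a sparse sample. Theorem 3 turns this approximate information into an exact constraint on every optimal ranking.

### 3.2. Screening by sampling

For Slater rankings we take $\beta=\frac12$ and $\varepsilon=10^{-7}J^{-2}$, so that $J$ and $\varepsilon$ are absolute constants. It is then enough to estimate the density of upsets around each arm at each scale.

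**Algorithm 2** Screen$(\sigma,\eta,\delta)$

1. For every arm $v$ and every power of two $r<32JK$, repeat the following probe $\lceil32\varepsilon^{-2}\log(64JK^2/\delta)\rceil$ times.
   - Draw $w$ uniformly among the $2r$ integers with $0<|w-v|\le r$. If $w$ is not an arm, record 0.
   - Otherwise play $\lceil2\eta^{-2}\log(8/\varepsilon)\rceil$ duels between $v$ and $w$. Record 1 if the arm that $\sigma$ ranks higher wins less than a fraction $\frac12+\frac\eta2$ of them, and 0 otherwise.
2. Declare $v$ *$r$-heavy* if the average of its records at scale $r$ is at least $\varepsilon$.
3. Let $R(v)$ be the largest $r$ for which $v$ is $r$-heavy, or 0 if there is none.
4. Let $\mathcal W$ be the family of busy windows. Return $\mathcal C(R,\mathcal W)$.

Call a pair $i<j$ *doubtful* if $\mu_{i,j}<\frac12+\eta$.

**Property 2.** *Screen plays $O(\eta^{-2}K\log K\log(K/\delta))$ duels. With probability at least $1-\delta$, its output is sufficient and has size at most an absolute constant times the number of doubtful pairs.*

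See Appendix A.4 for the proof.

## 4. Application to Other Ranking Problems

### 4.1. Feedback arc sets in sublinear time

Suppose that the entries of a tournament can be read without noise.

**Corollary 1.** *Given query access to any tournament, one can compute a ranking $\sigma$ and a list of upsets that define a tournament with the same Slater rankings, with error probability at most $1/K$. The expected number of queries and the expected time are $O(K\log^2K+k)$. With probability at least $0.9-1/K$, a minimum feedback arc set, represented by its ranking, is found in total time $O(K\log^2K)+2^{O(\sqrt k)}$.*

The proof is in Appendix A.5. The input has $N$ entries, and the earlier exact algorithms for arbitrary tournaments read all of them. Appendix A.2 shows that $\Omega(K\log K+k)$ queries are necessary.

### 4.2. Weighted and dense paradoxes

Theorem 3 also applies when the entries are weighted, or when there are many upsets that do not reinforce each other. Write $\mathrm{dist}$ for the number of pairs on which two rankings disagree. For $\gamma\in(0,1]$, let $m_\gamma$ be the smallest $m\ge0$ such that some ranking $\sigma^*$ satisfies

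$$U(\sigma^*)-U(\pi)\ge\gamma\,\big(\mathrm{dist}(\sigma^*,\pi)-m\big)\quad\text{for all }\pi.\tag{4}$$

For a tournament, $m_1\le2k$.

**Theorem 4.** *Suppose that for any pair we can draw independent samples in $[-1,1]$ with mean $a_{i,j}$. Given $\gamma$ and $\delta$, an algorithm uses $O(\gamma^{-3}K\log^2K\log(K/\delta))$ samples in expectation and returns a reference ranking and a set $\mathcal C$. With probability at least $1-\delta$, the set $\mathcal C$ is sufficient and*

$$|\mathcal C|=O\big(m_\gamma\,\gamma^{-5}\log(2/\gamma)\big).$$

The proof is in Appendix A.6. By Property 1, the exact entries on $\mathcal C$ then determine all optimal rankings.

#### 4.2.1. Kemeny rankings

Consider $n$ voters, and let $\kappa$ be the total number of their pairwise disagreements with a Kemeny ranking. Asking a random voter about a pair gives an unbiased sample of $a_{i,j}=1-2\mu_{j,i}$. Taking $\sigma^*$ to be a Kemeny ranking shows that $m_1\le2\kappa/n$.

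We apply Theorem 4 and then poll every voter on $\mathcal C$. With probability at least $1-\delta$, this finds all Kemeny rankings from

$$O\big(K\log^2K\log(K/\delta)+\kappa\big)$$

individual comparisons. No gap assumption is needed.

#### 4.2.2. Persistent noise with an adversary

Let the entries of a tournament be drawn independently, each agreeing with a hidden ranking with probability at least $\frac12+\gamma$. An adversary then corrects any number of errors and reverses $k'$ further entries. The Slater index can now be of order $K^2$. Nevertheless, with probability at least $1-\delta$,

$$m_\gamma\le2\gamma^{-2}\big(K\log(4/\gamma^2)+\log(1/\delta)\big)+2k'/\gamma\tag{5}$$

(Appendix A.7). For fixed $\gamma$ and $\delta=1/K$, Theorem 4 thus finds the exact Slater rankings with $O(K\log^3K+k')$ queries. Up to logarithms, this extends the query bound of Braverman & Mossel (2008) to adversarial errors. Our output also remains correct when the noise model is false.

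## 5. Conclusion

For Slater bandits, each contradicted majority outcome costs a constant number of additional resolved duels, and this is unavoidable. The rule that is NP-hard to compute can even be cheaper to learn than the set of Copeland winners (Appendix B.2).

The results are theoretical. Our constants are large, and we report no simulations. We do not claim that the powers of $\gamma$ in Theorem 4 are optimal, or that its algorithm runs in polynomial time. For unequal gaps, the difference between $H_{K+k}$ and $H_{\lceil K\log K\rceil+k}$ remains open.

## A. Proofs

### A.1. Proof of Theorem 1

We use Property 2 and two facts about QuickSort with random pivots on an arbitrary tournament. Its output has at most three times the optimal number of upsets in expectation (Ailon et al., 2008). It makes $O(K\log K)$ comparisons in expectation (Ailon & Mohri, 2010).

**1 - Correctness.** In phase $n$, imagine that the duels of step 4 are drawn in advance for all pairs. By Hoeffding's inequality, the bound $|\hat\mu_{i,j}-\mu_{i,j}|\le\sqrt{4\ell/t}$ fails with probability at most $2(\delta_n/K)^8$ for a given pair and a given $t$. There are at most $(K/\delta_n)^2$ powers of two up to $B_n$. Hence all these bounds hold with probability at least $1-\delta_n$.

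When they hold, every resolved pair is oriented correctly, and a pair with gap $g$ needs at most $32\ell/g^2$ duels. Screen also fails with probability at most $\delta_n$. Since $\sum_n2\delta_n\le\delta$, Property 1 gives correctness.

**2 - Late phases succeed.** Consider a phase with

$$\lceil K\log K\rceil/\eta^2\ge A\,H_M,\tag{6}$$

where $A\ge1$ is a constant chosen below. At most $M$ pairs have a gap below $\eta$. Otherwise we would have $H_M>M/\eta^2$, contradicting (6).

Draw the majority votes of step 2 in advance for all pairs. They define a tournament $T$. With probability at least $1-\delta_n$, it is correct on every pair with gap at least $\eta$. Its Slater index is then at most $k+M\le2M$. By Markov's inequality, $\sigma$ has at most $120M$ upsets in $T$ with probability at least $0.95$.

A doubtful pair is then an upset in $T$ or has a gap below $\eta$, so there are at most $121M$ of them. Property 2 gives $|\mathcal C|\le A_0M$ for an absolute integer $A_0\ge1$. Step 4 therefore needs at most $32\ell H_{A_0M}\le32A_0\ell H_M$ duels, which is at most $B_n$ if $A=32A_0$. The phase stops the algorithm with probability at least $0.95-3\delta_n\ge0.9$.

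**3 - Summation.** Phases are independent, phase $n$ costs $O(B_n)$ in expectation, and $4\le B_{n+1}/B_n\le6$. Let $n_0$ be the first phase satisfying (6). Phase $n_0+i$ is reached with probability at most $10^{-i}$, so the expected total is $O(B_{n_0})$.

Since $H_M\ge4\min(M,N)=\Omega(K\log K)$, we have $\lceil K\log K\rceil4^{n_0}=O(H_M)$ and $n_0=O(\log H_M)$. The stated bound follows. $\square$

### A.2. Proof of Theorem 2

**1 - Sensitive sets.** Suppose that $\boldsymbol\mu$ has a unique Slater ranking. Call a set $S$ of pairs *sensitive* if this ranking ceases to be optimal when $\mu_{i,j}$ is replaced by $1-\mu_{i,j}$ on $S$.

Let $t_e$ be the number of duels played on pair $e$. The algorithm outputs the ranking with probability at least $1-\delta$ under $\boldsymbol\mu$, and at most $\delta$ after the replacement. The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) gives

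$$\sum_{e\in S}\mathbb E_{\boldsymbol\mu}[t_e]\,\mathrm{kl}(\mu_e,1-\mu_e)\ge\log\frac1{2.4\,\delta}.$$

For $g\le\frac14$ we have $\mathrm{kl}(\frac12+g,\frac12-g)\le16g^2$. A sensitive set whose gaps are at most $g$ thus receives $\Omega(g^{-2}\log\frac1\delta)$ duels. These bounds add over disjoint sets.

**2 - A transitive matrix.** Let $i$ beat $j$ whenever $i<j$. For an arm $v$ and a power of two $r$ with $v+2r-1\le K$, let

$$S_{v,r}=\{(v,w):\ r\le w-v<2r\}.$$

After reversing $S_{v,r}$, the natural order has $r$ upsets, while moving $v$ past the next $2r-1$ arms leaves $r-1$. This gives $\Omega(K\log K)$ disjoint sensitive sets, hence the term $K\log K$ for equal gaps.

For general gaps, put the $K-1$ smallest ones on the singletons $S_{v,1}$. The resulting bound is $\Omega(H_{K-1}\log\frac1\delta)$.

**3 - A cyclic matrix.** Let $s=\min\{\lfloor\sqrt{k+1}\rfloor,\lfloor K/3\rfloor\}$. If $s<2$, then $k=O(K)$ and step 2 suffices. Otherwise $s^2=\Omega(k)$.

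Take three internally transitive groups $X,Y,Z$ of $s$ arms each, where $X$ beats $Y$, $Y$ beats $Z$, and $Z$ beats $X$. Place the other arms below them in transitive order. Every triple of $X\times Y\times Z$ is a cycle, and every cross pair belongs to $s$ triples. Every ranking therefore has at least $s^2$ upsets among cross pairs.

Now reverse the pair formed by the last arm $x$ of $X$ and the first arm $z$ of $Z$. The order $XYZ$ has $s^2-1$ upsets. Any ranking that does as well must put $x$ before $z$ and have no upset outside the cross pairs. It then puts all of $X$ before all of $Z$, which already costs $s^2-1$. So $XYZ$ is the unique Slater ranking, and the Slater index is $s^2-1\le k$.

After reversing any two pairs of $X\times Y$, the order $XYZ$ has $s^2+1$ upsets and $YZX$ has $s^2-1$. We obtain $\lfloor s^2/2\rfloor$ disjoint sensitive sets. Give the $i$-th one the gaps $\Delta_{(2i-1)}$ and $\Delta_{(2i)}$. Since

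$$H_{s^2}\le H_1+2\sum_{i\le s^2/2}\Delta_{(2i)}^{-2}\quad\text{and}\quad H_{K+k}=O(H_{K-1}+H_{s^2}),$$

the harder of the two matrices proves both claims. $\square$

Without noise, each sensitive set must be queried with probability at least $1-2\delta$. The same constructions then give $\Omega(K\log K+k)$ queries.

### A.3. Proof of Theorem 3

Step 1 is a local form of the single-vertex exchange used by Karpinski & Schudy (2010). The choice in step 2 follows the principle of Ekeland (1974). Step 4 is a region-growing argument in the style of Leighton & Rao (1999).

Fix an optimal ranking $\pi$ and write $D(v)=|\pi(v)-v|$. We show that $D(u)\le d(u)$ for every arm $u$. This proves sufficiency, because an inversion $(i,j)$ satisfies $j-i\le D(i)+D(j)$.

Call $v$ *forced* if $D(v)>R(v)$. Only forced arms need an argument.

The *path* of $v$ is the real interval between $v$ and $\pi(v)$. The paths of two inverted arms intersect. For a half-integer $t$, let $c(t)$ be the number of arms with $v<t<\pi(v)$. As $\pi$ is a bijection, $c(t)$ is also the number of arms with $\pi(v)<t<v$.

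**1 - A forced arm is close to a crowded cut.** Let $v$ be forced, and suppose $\pi(v)>v$; the other case is symmetric. Let $I=\{v,\dots,\pi(v)\}$, and let $t_1,t_2$ be the two half-integers that bound $I$.

The set $\pi^{-1}(I)$ consists of $v$ and the $D(v)$ arms just before it in $\pi$. Moving $v$ ahead of them cannot increase the utility, so

$$\sum_{w\in\pi^{-1}(I)}a_{v,w}\le0.$$

By (C1), the jump of $v$ to position $\pi(v)$ is not cheap, so $\sum_{w\in I}a_{v,w}>\beta D(v)$.

Every arm in the symmetric difference of $I$ and $\pi^{-1}(I)$ crosses $t_1$ or $t_2$. Hence $\beta D(v)<2c(t_1)+2c(t_2)$, and some half-integer $t$ satisfies

$$|t-v|\le2D(v),\qquad c(t)>\beta D(v)/4.\tag{7}$$

**2 - Choice of a window.** Let $u$ be forced. Among the forced arms, choose $v$ to maximize $D(v)-|v-u|/(4J)$. Let $r$ be the power of two with $D(v)\le r<2D(v)$.

Comparing $v$ with $u$ gives $D(u)\le r$ and $|u-v|\le4Jr$. Comparing $v$ with any forced $w$, and using the triangle inequality, gives

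$$D(w)\le r+|w-v|/(4J).\tag{8}$$

It now suffices to prove that $V=V(v,r)$ belongs to $\mathcal W$. By (C3), we may assume that its traffic $\tau$ is less than $\beta^3r^2/4000$. We will construct the cheap ranking required by (C2).

**3 - Long paths are negligible.** For $j\le J$, put $I_j=[v-4jr,\,v+4jr]$. Call an arm $w$ *short* if $D(w)\le4r$. Call it *long* if it is not short and its path meets $I_J$.

A long arm $w$ is not forced. Indeed $|w-v|\le4Jr+D(w)$, so (8) would give $D(w)\le2r+D(w)/2$, that is, $D(w)\le4r$. Its path is therefore contained in $[w-R(w),\,w+R(w)]$.

Let $\ell(w)$ be the length of the part of this path inside $V$. The window extends $I_J$ by $4Jr$ on each side, so $\ell(w)\ge4r$. Also $\sum_{w\text{ long}}\ell(w)\le\tau$. It follows that there are at most $\tau/(4r)\le\beta r/16$ long arms.

Let $E$ count the inversions between a long arm and an arm that is either long, or short and in $I_J$. A short arm of $I_J$ that is inverted with a long arm $w$ lies within $4r$ of the part of the path of $w$ inside $V$. There are at most $\ell(w)+8r+1$ such arms, and at most $r$ long ones. Since $10r\le3\ell(w)$,

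$$E\le4\tau<\beta^3r^2/1000.\tag{9}$$

**4 - An interval with a small boundary.** Let $Q_j$ be the number of inversions between two short arms of $I_j$.

Take the cut $t$ that (7) provides for $v$. More than $\beta r/8$ arms cross it in each direction, and each of them is short or long. At least $\beta r/16$ short arms thus cross it in each direction. They lie within $6r$ of $v$, and any two that cross in opposite directions are inverted. Hence

$$Q_2\ge\beta^2r^2/256.\tag{10}$$

Two inverted short arms are at distance at most $8r$, so $Q_J\le(8Jr+1)\,8r\le72Jr^2$. Consequently $Q_J/Q_2<20000\,J/\beta^2$. By (2), some odd $j$ with $3\le j<J$ satisfies

$$Q_{j+1}\le(1+\beta/2)\,Q_{j-1}.\tag{11}$$

**5 - The cheap ranking.** Let $P$ be the set of inversions of $\pi$ whose two *arms* are in $I_j$. Let $P'$ be the set of inversions whose two *positions* under $\pi$ are in $I_j$.

The positions in $I_j$ are consecutive. Sorting the arms that occupy them according to $\sigma$ undoes exactly the inversions of $P'$. By optimality, $\sum_{e\in P'}a_e\le0$.

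Let $\rho$ order the arms of $I_j$ as $\pi$ does, and leave all other arms in their reference positions. Then $\mathrm{Inv}(\rho)=P$.

Both $P$ and $P'$ contain the pairs counted by $Q_{j-1}$. Every pair of $P\cup P'$ is counted by $Q_{j+1}$ or by $E$. Using (9), (10) and (11),

$$L(\rho)\le\sum_{e\in P}a_e-\sum_{e\in P'}a_e\le Q_{j+1}-Q_{j-1}+E\le\beta\,Q_{j-1}\le\beta|\rho|.$$

Moreover $|\rho|\ge Q_2\ge\beta^2r^2/256$. By (C2), $V\in\mathcal W$.

**6 - Counting.** Charge each contested pair to its endpoint with the larger $d$. This gives $|\mathcal C|\le4\sum_ud(u)$.

Go through $\mathcal W$ by decreasing scale, keeping each window that is disjoint from those already kept. Every window of $\mathcal W$ meets a kept window of at least the same scale, and so lies in its threefold dilation. The dilation of a window of scale $r_i$ contains at most $49Jr_i$ arms. Hence $\sum_ud(u)\le\sum_uR(u)+49J\sum_ir_i^2$. $\square$

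### A.4. Proof of Property 2

The number of duels follows from the description of the algorithm.

**1 - Accuracy of the probes.** By Hoeffding's inequality, a probe records 1 with probability at least $1-\varepsilon/8$ on an upset. It does so with probability at most $\varepsilon/8$ on a pair that is not doubtful. By Hoeffding's inequality again and a union bound, all averages are within $\varepsilon/8$ of their means with probability at least $1-\delta$. On this event:

**fact 1:** if $v$ has at least $3\varepsilon r$ upsets with arms at distance at most $r$, then $v$ is $r$-heavy;

**fact 2:** if $v$ is $r$-heavy, then $v$ belongs to at least $\varepsilon r$ doubtful pairs.

**2 - We have a cover.** With $\beta=\frac12$, at least a quarter of the inversions of a cheap ranking are upsets of $\sigma$.

Consider a cheap jump of $v$ of length $D\ge1$, and the power of two $r$ with $D\le r<2D$. The arm $v$ has at least $r/8$ upsets within distance $r$. Fact 1 gives $R(v)\ge D$, which is (C1).

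Next, let $V$ be a window of scale $r$ as in (C2). It contains at least $r^2/4096$ upsets and at most $17Jr$ arms. Put $r'=16Jr$, the length of $V$. By fact 1, the arms of $V$ that are not $r'$-heavy are involved in at most

$$17Jr\cdot3\varepsilon r'\le r^2/8192$$

of these upsets. At least $r^2/8192$ upsets therefore have an $r'$-heavy endpoint.

An $r'$-heavy arm of $V$ belongs to at most $r'$ of them, and it contributes $r'$ to the traffic of $V$. The traffic is thus at least $r^2/8192>\beta^3r^2/4000$, so $V$ is busy. This proves (C2), and (C3) holds by construction.

**3 - Size.** Theorem 3 and (3) give $|\mathcal C|=O(\sum_vR(v))$. By fact 2, $\sum_vR(v)$ is at most $2/\varepsilon$ times the number of doubtful pairs. $\square$

### A.5. Proof of Corollary 1

Run QuickSort, call Screen$(\sigma,\frac12,1/K)$, read the pairs of $\mathcal C$, and apply Property 1. The doubtful pairs are the upsets of $\sigma$, which number at most $3k$ in expectation. The failure event adds at most $N/K$ to $\mathbb E|\mathcal C|$.

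All traffics and all values $d(u)$ can be computed by prefix sums in $O(K)$ time per scale. Listing $\mathcal C$ takes time $O(K+\sum_u\min\{d(u),K\})$. This proves the first claim.

With probability at least $0.9-1/K$, the set $\mathcal C$ is sufficient and has size $O(k)$. If a contested pair $(i,j)$ has $i<v<j$, then $v-i\le d(i)$ or $j-v\le d(j)$, so $v$ also belongs to a contested pair. The arms outside the contested pairs thus lie on no cycle of the new tournament, and they keep their positions.

Only $O(k)$ arms remain. The algorithm of Karpinski & Schudy (2010) solves an instance with $n$ vertices and optimum $k$ in time $n^{O(1)}+2^{O(\sqrt k)}$, which here is $2^{O(\sqrt k)}$. $\square$

### A.6. Proof of Theorem 4

Put $\beta=\gamma/6$ and $m=m_\gamma$. The sampling scheme of step 1 and the iteration of step 2 follow Ailon et al. (2014). We prove the versions we need, which allow noisy samples.

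**1 - Estimating all losses at once.** Fix a reference ranking and a failure probability $\delta'$. Set $h=\beta/1000$, $\Lambda=\log(2K/\delta')$ and $\lambda=\Lambda/h^3$.

For each pair $i<j$, draw a Poisson number of samples with mean $\lambda/(j-i)$. The expected total is $O(\lambda K\log K)$. Let $\hat a_{i,j}$ be the sum of these samples and $\hat w_{i,j}$ their number, both multiplied by $(j-i)/\lambda$. Let $\hat L$ be the loss computed from $\hat{\mathbf a}$. We claim that, with probability at least $1-\delta'$,

$$|\hat L(\rho)-L(\rho)|\le\beta|\rho|\quad\text{for all }\rho.\tag{12}$$

For a power of two $r$, let $\mathcal P_r$ be the set of pairs with $r\le j-i<2r$. For a fixed $S\subseteq\mathcal P_r$, the sums $\sum_S\hat a$ and $\sum_S\hat w$ are compound Poisson, with jumps at most $2r/\lambda$ in absolute value and variance at most $2r|S|/\lambda$. By Bernstein's inequality, each deviates from its mean by at most

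$$\sqrt{4r|S|x/\lambda}+2rx/\lambda\ \le\ h|S|+3rx/(h\lambda),\tag{13}$$

except with probability $2e^{-x}$.

Given $\rho$, with displacements $D(v)$, let $z_r$ count the arms with $D(v)\ge hr$, and $z'_r$ those with $D(v)\ge r/4$. Put $p(v)=\rho(v)$ if $D(v)\ge hr$, and $p(v)=v$ otherwise. Define

$$S=\{(i,j)\in\mathcal P_r:\ p(i)-p(j)>2hr\},\qquad S'=\{(i,j)\in\mathcal P_r:\ |p(i)-p(j)|\le2hr\}.$$

Since $|p(v)-\rho(v)|<hr$, we have $S\subseteq\mathrm{Inv}(\rho)\cap\mathcal P_r\subseteq S\cup S'$.

Every pair of $S\cup S'$ has an endpoint with displacement at least $r/4$, so $|S|\le2rz'_r$. The map $p$ is at most two-to-one, and it is injective when $hr\le1$, so $|S'|\le10hrz'_r$. Both sets are empty if $z_r=0$.

There are at most $K^{2z}$ maps $p$ with $z_r=z$. A union bound over $r$, $z\ge1$ and $p$ shows that, with probability at least $1-\delta'$, the bound (13) with $x=8z_r\Lambda$ holds for all the sums $\sum_S\hat a$ and $\sum_{S'}\hat w$. The estimation error on $\mathrm{Inv}(\rho)\cap\mathcal P_r$ is then at most

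$$\Big|\sum_S(\hat a-a)\Big|+\sum_{S'}(\hat w+1)\ \le\ 32hrz'_r+48h^2rz_r.$$

By Diaconis & Graham (1977), $\sum_vD(v)\le2|\rho|$. Summing over powers of two gives $\sum_rrz'_r\le16|\rho|$ and $\sum_rrz_r\le4|\rho|/h$. The total error is at most $704h|\rho|\le\beta|\rho|$, which proves (12).

**2 - A good reference ranking.** Start from any $\sigma_0$. Let $\sigma_{n+1}$ minimize a fresh estimate $\hat L$ built around $\sigma_n$. We use $O(\log K)$ estimates in all, and split $\delta$ equally among them.

Put $e_n=\mathrm{dist}(\sigma_n,\sigma^*)$. Applying (12) to $\sigma_{n+1}$ and to $\sigma^*$, and using (4),

$$\gamma(e_{n+1}-m)\le U(\sigma^*)-U(\sigma_{n+1})\le\beta(2e_n+e_{n+1}).\tag{14}$$

Hence $e_{n+1}\le\frac65m+\frac25e_n$, and $e_n\le2m+(\frac25)^nK^2$. After $O(\log K)$ rounds, both $e_n$ and $e_{n+1}$ are at most $2m+\frac12$. As they are integers, both are at most $4m$.

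Take $\sigma=\sigma_{n+1}$ as the reference. By (14), $U(\sigma^*)-U(\sigma)\le2\gamma m$. Combining this with (4) and the triangle inequality gives

$$F(\rho):=\gamma|\rho|-L(\rho)\le7\gamma m\quad\text{for all }\rho.\tag{15}$$

**3 - The cover.** Build a last estimate around $\sigma$, and *flag* $\rho$ if $\hat L(\rho)\le2\beta|\rho|$. By (12), every cheap ranking is flagged, and every flagged ranking has $F(\rho)\ge\gamma|\rho|/2$.

Let $R(v)$ be the length of the longest flagged jump of $v$, or 0 if there is none. Let $\mathcal W$ consist of the busy windows and of the windows described in (C2) with "flagged" in place of "cheap". This is a cover, so its contested set is sufficient.

**4 - The total reach.** Let $\Sigma=\sum_vR(v)$, and let $\rho_v$ be a longest flagged jump of $v$. Select each arm independently with probability $q=\gamma/64$. Give a selected arm with $R(v)>0$ the key $v\pm(R(v)+\frac12)$, according to the direction of $\rho_v$. Give every other arm the key $v$. Let $\rho$ sort the arms by key, breaking ties by index.

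A pair whose only selected endpoint is $v$ is inverted in $\rho$ exactly when it is inverted in $\rho_v$. A pair with no selected endpoint is not inverted. A pair of selected arms $u,v$ can be inverted in $\rho$, $\rho_u$ or $\rho_v$ only if $|u-v|\le R(u)+R(v)$.

At most $4\Sigma$ pairs satisfy this last inequality. When both endpoints are selected, such a pair contributes at most 4 to the difference between $F(\rho)$ and $\sum_{v\text{ selected}}F(\rho_v)$. Therefore

$$7\gamma m\ \ge\ \mathbb E[F(\rho)]\ \ge\ q\gamma\Sigma/2-16q^2\Sigma\ =\ \gamma^2\Sigma/256,$$

and $\Sigma=O(m/\gamma)$.

**5 - The windows.** Consider the disjoint windows of Theorem 3. By (3), the busy ones satisfy $\sum r_i^2=O(m/\gamma^4)$.

Each of the others contains a flagged ranking with at least $\beta^2r_i^2/256$ inversions. These rankings act on disjoint intervals, so they combine into one ranking on which $F$ is the sum of their values. By (15), $\sum\beta^2r_i^2/256\le14m$.

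Theorem 3 now gives $|\mathcal C|=O(Jm/\gamma^4)=O(m\gamma^{-5}\log(2/\gamma))$. $\square$

### A.7. Proof of (5)

Take the hidden ranking as the reference, and let $m_0$ be the first term on the right of (5). Before the adversary acts, $L(\pi)$ is a sum of $|\pi|$ independent signs, each with mean at least $2\gamma$. By Hoeffding's inequality,

$$\mathbb P\big[L(\pi)<\gamma(|\pi|-m_0)\big]\le e^{-\gamma^2(|\pi|+m_0)/2}.$$

For $0<q<1$, we have $\sum_\pi q^{|\pi|}=\prod_{i=1}^K(1+q+\dots+q^{i-1})\le(1-q)^{-K}$. With $q=e^{-\gamma^2/2}$, the union bound over $\pi$ is at most $(4/\gamma^2)^Ke^{-\gamma^2m_0/2}=\delta$.

Corrections can only increase $L(\pi)$, and the $k'$ reversals decrease it by at most $2k'$. $\square$

## B. Additional content

### B.1. Why a confidence box is not enough

Suppose an algorithm stops only when its ranking is optimal for every matrix in a product of confidence intervals. If it has sampled fewer than $N/2$ pairs, the box contains a matrix in which all the unsampled pairs are upsets. The reverse ranking is strictly better for that matrix.

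Such an algorithm must therefore sample at least $N/2$ pairs on every instance, including transitive ones. SCOUT avoids this because its random choice of opponents gives evidence about pairs that it never plays.

### B.2. A comparison with Copeland bandits

Take an odd $s$ with $3\le s\le K/2$. Put a regular tournament on $s$ arms, and let these arms beat all the others, which are in transitive order. The Slater index is at most $s^2$, and the Copeland winners are exactly the $s$ top arms.

Reversing any one of the $s(K-s)$ pairs between the two groups changes the set of winners. With equal gaps $\Delta\le\frac14$, the argument of Appendix A.2 shows that identifying this set takes $\Omega(K\sqrt k\,\Delta^{-2}\log\frac1\delta)$ duels over the matrices of Slater index at most $k$. Beretta et al. (2021) give a related bound without noise. At $k=K$, the Copeland winners thus require of order $K^{3/2}$ resolved duels, while the Slater rankings require of order $K\log K$.
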